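# One Gaussian Matrix for All Priors: The Best Separable Convex Decoder Needs $q+\Theta(\sqrt{qk})$ Measurements in the Polynomial Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless compressed sensing with prior information when one Gaussian matrix must work for all signals and all priors at once. The signal and the prior together occupy at most $q$ of the $n$ coordinates, and the prior has at most $k$ bad components in the sense of Mota, Deligiannis, and Rodrigues. We assume $k\ge2$ and $kn^\alpha\le q\le n^{1-\alpha}$ for a fixed $\alpha>0$. The decoder may tailor its objective to the matrix and the prior, but not to the measurements. We prove that every separable convex objective needs $q+\Omega(\sqrt{qk})$ measurements, and that a weighted $\ell_1$-norm succeeds with $q+O(\sqrt{qk})$. If $q\ge k^3n^\alpha$, one linear program finds the weights. With weights restricted to 0 and 1, the optimal number is $q+\Theta(\sqrt{qk\log n})$. In contrast, $\ell_1$-$\ell_1$ minimization needs $(1+\Omega(1))q$ measurements, however its prior and tradeoff parameter are modified.

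*Index Terms:* Compressed sensing, prior information, $\ell_1$-$\ell_1$ minimization, Modified-CS, uniform recovery, lower bounds.

## I. Introduction

Compressed sensing (CS) reconstructs a sparse vector $x^\star\in\mathbb R^n$ from $y=Ax^\star$, where $A$ has $m<n$ rows. Fewer rows are needed when the decoder already holds a vector $w$ that resembles $x^\star$.

**CS with prior information.** Mota, Deligiannis, and Rodrigues [1] analyze the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax=y \tag{1}$$

for objectives such as $f(x)=\|x\|_1+\beta\|x-w\|_1$, called $\ell_1$-$\ell_1$ minimization. Their main measure of the quality of $w$ is the number of *bad components*,

$$\bar h:=\big|\{i: x_i^\star>\max(0,w_i)\ \text{ or }\ x_i^\star<\min(0,w_i)\}\big|.$$

Let $\mathcal P(q,k)$ be the set of pairs $(x^\star,w)$ with $|\operatorname{supp}x^\star\cup\operatorname{supp}w|\le q$ and $\bar h\le k$. For one such pair with $\bar h>0$, chosen independently of a Gaussian $A$, their measurement bound for $\beta=1$ is at most $\frac75q+2k\log n+1$. They also propose schemes that modify $w$ before (1) is solved.

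**Reusing the matrix.** A prior is often an earlier reconstruction from the same device, and then it depends on $A$. This calls for guarantees that hold on all of $\mathcal P(q,k)$ simultaneously. It also suggests letting the decoder inspect $A$ when it modifies the prior. We ask:

- How many measurements does the best modification need?
- Can modifying $w$ and $\beta$ in $\ell_1$-$\ell_1$ minimization achieve that number?

### A. Overview of the Approach and Main Results

We allow any *separable convex* objective $f(x)=\sum_i f_i(x_i)$, where each $f_i:\mathbb R\to\mathbb R$ is convex and depends arbitrarily on $A$ and $w$. This includes $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ minimization with modified priors, their weighted versions, and Modified-CS [2].

We say that $f$ *serves* $w$ if $x^\star$ is the unique solution of (1) whenever $(x^\star,w)\in\mathcal P(q,k)$.

Throughout, $A$ has i.i.d. standard Gaussian entries and $m<n$. Unless stated otherwise, we fix $\alpha\in(0,1)$ and assume

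$$k\ge2,\qquad kn^\alpha\le q\le n^{1-\alpha}. \tag{2}$$

"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

*1) A Representative Result:*

**Theorem 1 (Separable objectives: simplified).** *Assume (2). There are $c,C>0$, depending only on $\alpha$, such that w.h.p.:*

1. *if $m\ge q+C\sqrt{qk}$, every prior is served by a weighted $\ell_1$ objective;*
2. *if $m\le q+c\sqrt{qk}$, some prior is served by no separable convex objective.*

*2) Overview of Results:* The leading term is $q$, so we compare decoders by their overhead $m-q$. Under (2), we obtain:

| What is adapted to $(A,w)$ | Overhead needed to serve all priors |
|---|---|
| Prior and $\beta$ in $\ell_1$-$\ell_1$ minimization | $\Omega(q)$ |
| Unpenalized set in Modified-CS | $\Theta(\sqrt{qk\log n})$ |
| Weights, or the whole separable objective | $\Theta(\sqrt{qk})$ |

For a prior independent of $A$, an overhead of $O(k\log n)$ suffices: project out the columns in $\operatorname{supp}w$ and apply classical CS. Dependence on $A$ thus raises the optimal overhead by a power of $n$, although the total remains $(1+o(1))q$.

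### B. Outline

Section II reviews earlier work. Section III collects tools and relates success and failure to the nullspace of $A$. Section IV states the results, and Section V proves them. Two auxiliary lemmas are proved in the appendices.

## II. Related Work

Modified-CS, due to Vaswani and Lu [2], minimizes the $\ell_1$-norm outside an estimate of the support. For a fixed estimate, $O(q+k\log(en/k))$ Gaussian measurements suffice [3], [4]. For all estimates simultaneously, the best bound we know in the literature is of order $q\log(en/q)$, due to Mansour and Saab [4, Cor. 17]. The lower bounds discussed in [4] are $q$ and a multiple of $k\log(n/k)$. Under (2), we reduce the upper bound to $(1+o(1))q$ and determine the order of the next term. Unlike ours, the weights in these works do not depend on $A$.

Weights that depend on the matrix have appeared in other settings. Juditsky and Nemirovski [5] give a verifiable condition for $\ell_1$ recovery and optimize column scalings by linear programming. Our program (4) is of their type, and what is new is its feasibility for all priors. Kelner, Koehler, Meka, and Rohatgi [6] rescale correlated designs for the Lasso, with a sample size quadratic in the sparsity. Cohen et al. [7] show that a low-dimensional subspace can be made incoherent by lowering a few weights, which motivated Lemma 11. The enlargement in Theorem 10 resembles the closure operation for expanders in proof complexity [8].

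Our lower bounds use atypical submatrices of $A$. Shmalo [9] determines the exponential scale of the least singular value over all square submatrices of a Gaussian matrix with proportional dimensions. We need one set of columns whose span nearly contains many prescribed vectors, and we obtain it from the theorem of Park and Pham [10].

## III. Geometry of Separable Minimization

We write $a_i$ for the columns of $A$, and $P_T$ for the orthogonal projector onto $\operatorname{span}\{a_i:i\in T\}^\perp$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The entrywise product of $\omega$ and $v$ is $\omega v$. Almost surely, any $m$ columns of $A$ are linearly independent, and we assume this throughout.

### A. Known Results and Tools

**Proposition 2 ([11, Th. II.13]).** *If $a\ge b$ and $s\ge0$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, with probability at least $1-2e^{-s^2/2}$.*

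In particular, $\|A\|\le3\sqrt n$ w.h.p.

**Proposition 3 (Maurey; see [12]).** *If $\|z_i\|_2\le\Lambda$ and $\|v\|_1\le\lambda$, then $\sum_iv_iz_i$ lies within $\lambda\Lambda/\sqrt K$ of an average of $K$ vectors from $\{0,\pm\lambda z_1,\pm\lambda z_2,\dots\}$, with repetitions allowed.*

**Proposition 4 ([13, Ch. 7]).** *If $\nu\ge d+r$, a $d\times r$ block $X$ of a Haar orthogonal matrix of order $\nu$ has density $c_\nu\det(I-X^\top X)^{(\nu-d-r-1)/2}$ on $\{X^\top X\prec I\}$, where*

$$c_\nu=\pi^{-dr/2}\prod_{i=0}^{r-1}\frac{\Gamma((\nu-i)/2)}{\Gamma((\nu-d-i)/2)}.$$

By log-convexity of $\Gamma$, the constant $c_\nu$ increases with $\nu$.

A family of sets $\mathcal G$ *covers* a family $\mathcal H$ if every member of $\mathcal H$ contains a member of $\mathcal G$.

**Proposition 5 (Park and Pham [10]).** *There is an absolute constant $K_0$ with the following property. Let $\mathcal H$ be a nonempty family of $t$-element subsets of a finite set $\mathcal X$, with $t\ge2$, and let $0<\eta\le1/(K_0\log t)$. Suppose $\sum_{G\in\mathcal G}\eta^{|G|}>1/2$ for every $\mathcal G$ that covers $\mathcal H$. Keep each element of $\mathcal X$ independently with probability $K_0\eta\log t$. Then the resulting set contains a member of $\mathcal H$ with probability at least $1/2$.*

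### B. Null Vectors That Decide Success and Failure

Let $h\in\{1,k\}$. A nonzero vector $\omega\ge0$ is *$(T,h)$-admissible* if it vanishes on $T$ and

$$\|(\omega v)_\Delta\|_1\le\frac h{3k}\|\omega v\|_1\quad\text{for all } v\in\operatorname{null}(A),\ |\Delta|\le h. \tag{3}$$

This is a weighted nullspace property, and the next lemma is the usual argument for it.

**Lemma 6 (Success).** *If $\omega$ is $(T,h)$-admissible, then $f(x)=\|\omega x\|_1$ serves every $w$ supported in $T$.*

*Proof.* The vector $\omega$ has fewer than $m$ zeros. Otherwise, some null vector would make $\omega v$ have exactly one nonzero entry, contradicting (3). Hence $\omega v\ne0$ for every nonzero null vector $v$.

Every index in $\Delta=\operatorname{supp}x^\star\setminus T$ is a bad component, so $|\Delta|\le k$. For either value of $h$, (3) gives $\|(\omega v)_\Delta\|_1\le\frac13\|\omega v\|_1$. Therefore

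$$f(x^\star+v)-f(x^\star)\ge\|\omega v\|_1-2\|(\omega v)_\Delta\|_1>0.\qquad\blacksquare$$

For a separable convex $f$, put $\phi_i(a):=f_i(a)+f_i(-a)-2f_i(0)$. Each $\phi_i$ is convex, even, nonnegative, and zero at 0.

**Lemma 7 (Failure).** *Let $T,\Delta,R$ partition $\{1,\dots,n\}$, with $|T|=q-k$ and $|\Delta|\le k$. Let $v\ne0$ be a null vector with $\|v_T\|_\infty<1/2$. If, for some $\lambda\ge0$,*

$$\sum_{i\in\Delta}\big[\phi_i((\lambda+1)v_i)-\phi_i(\lambda v_i)\big]\ge\sum_{i\in R}\phi_i(v_i),$$

*then $f$ does not serve $w=\mathbf 1_T$.*

*Proof.* Let $x^+=w/2+v_T+(\lambda+1)v_\Delta$ and $x^-=w/2-(\lambda+1)v_\Delta$. Their entries on $T$ lie in $(0,1)$, so $(x^\pm,w)\in\mathcal P(q,k)$. In

$$f(x^+-v)+f(x^-+v)-f(x^+)-f(x^-),$$

the terms indexed by $T$ cancel. What remains is the right side of the hypothesis minus its left side, which is at most 0. So one of $x^\pm$ is not the unique solution of its instance of (1). ∎

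## IV. Main Results

### A. Arbitrary Weights and Separable Objectives

Given a prior $w$ with at most $q$ nonzero entries, extend its support to a set $T$ of size $q$. Consider the following linear constraints on $\omega\in\mathbb R^n$ and $z_1,\dots,z_n\in\mathbb R^m$:

$$\omega\ge0,\quad\omega_T=0,\quad\sum_i\omega_i=1,\quad|\omega_i\delta_{ij}-a_j^\top z_i|\le\frac{\omega_j}{3k}\ \text{ for all } i,j. \tag{4}$$

By the Hahn–Banach theorem, $\omega_i|v_i|\le\|\omega v\|_1/(3k)$ holds on $\operatorname{null}(A)$ exactly when $\omega_ie_i$ differs from some $A^\top z_i$ by a vector bounded entrywise by $\omega/(3k)$. Thus the vectors $\omega$ feasible for (4) are precisely the normalized $(T,1)$-admissible vectors.

**Theorem 8 (Upper bound).** *Assume (2). There is $C=C(\alpha)$ such that the following hold w.h.p.*

1. *If $m\ge q+C\sqrt{qk}$, every $T$ of size $q$ has a $(T,k)$-admissible vector.*
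2. *If $m\ge q+C\sqrt{qk}+k^2n^{\alpha/2}$, then (4) is feasible for every $T$ of size $q$.*

By Lemma 6, every prior is then served. If $q\ge k^3n^\alpha$, the extra term in part 2 is at most $\sqrt{qk}$. In that range, two linear programs of polynomial size, (4) and (1), attain the optimal order of the overhead.

**Theorem 9 (Lower bound).** *Assume (2). There is $c=c(\alpha)>0$ such that, if $m\le q+c\sqrt{qk}$, then w.h.p. some $w\in\{0,1\}^n$ is served by no separable convex objective.*

Theorems 8 and 9 prove Theorem 1.

The square root has a simple interpretation. The choice of $T$ offers $n^{\Theta(q)}$ possibilities, and leaves about $d=m-q$ dimensions after projection. A near dependency among $k$ projected columns has probability $n^{-\Theta(d)}$, so the worst prior creates about $q/d$ of them. Each forces the decoder to lower about $k$ weights, and it can afford to lower about $d$. The two quantities balance at $d^2\approx qk$.

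### B. Modified-CS and $\ell_1$-$\ell_1$ Minimization

**Theorem 10.**

1. *For any $1\le k\le q$, without assuming (2), let $L=\log(en/k)$. If $m\ge q+C(\sqrt{qkL}+kL)$, with $C$ an absolute constant, then with probability at least $1-e^{-qL}$ every prior is served by $\|x_{F^c}\|_1$ for some set $F$.*
2. *Assume (2). If $m\le q+c\sqrt{qk\log n}$, then w.h.p. some prior is served by $\|x_{F^c}\|_1$ for no set $F$.*
3. *Assume (2). If $m\le(1+c)q$, then w.h.p. some prior is served by $\|x\|_1+\beta\|x-w'\|_1$ for no $\beta\ge0$ and $w'\in\mathbb R^n$.*

*In parts 2 and 3, $c>0$ depends only on $\alpha$.*

Part 3 covers the multiplicative and additive schemes of [1], and every other rule for replacing $w$. The set $F$ in part 1 contains $\operatorname{supp}w$. The repair consists of adding indices to the support estimate according to $A$, whether or not the signal uses them.

### C. The Role of the Assumptions

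Theorem 9 needs both separability and $k\ge2$. To see this, let $m\ge q+2k$ and take $T\supseteq\operatorname{supp}w$ of size $q$. Define

$$f(x)=\min\Big\{\sum_\Delta\|P_TAu^\Delta\|_2:\ x_{T^c}=\sum_\Delta u^\Delta\Big\},$$

where $\Delta$ ranges over the $k$-subsets of $T^c$ and $u^\Delta$ is supported in $\Delta$.

Every feasible $x$ has $f(x)\ge\|P_Ty\|_2=f(x^\star)$. Equality forces $P_TAu^\Delta=\lambda_\Delta P_Ty$ with $\sum\lambda_\Delta=1$. Since any $q+2k$ columns are independent, $u^\Delta=\lambda_\Delta x^\star_{T^c}$, and then $x=x^\star$. So this convex objective, which has $\binom{n-q}k$ terms, serves $w$. For $k=1$ it is separable.

## V. Proof of Main Results

Inequalities in asymptotic statements are meant for sufficiently large $n$.

### A. Auxiliary Results

The first lemma is deterministic. It says that if no weights work, the nullspace contains many well-separated vectors of small $\ell_1$-norm outside a small set. We write $V_H$ for the rows of $V$ indexed by $H$.

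**Lemma 11.** *Let $h\in\{1,k\}$, $r\ge1$, and $192kr<n-|T|$. Suppose no $(T,h)$-admissible vector exists. Then there are $H_0\subseteq T^c$ with $|H_0|\le193kr$ and $V\in\mathbb R^{n\times r}$ with $AV=0$ such that:*

- *$\|V_{H_0}z\|_2\ge\|z\|_2/(2\sqrt h)$ for all $z\in\mathbb R^r$;*
- *each column of $V$ has $\ell_1$-norm at most $12k/h$ outside $T\cup H_0$.*

The second lemma produces the priors in our lower bounds.

**Lemma 12.** *For each $\alpha\in(0,1)$ there is $c_0>0$ with the following property. Let $m\le2n^{1-\alpha}$, $d,r\ge1$, $0<\rho\le1/n$, and*

$$dr\log(1/\rho)\le c_0m\log n. \tag{5}$$

*Fix a subspace $\mathcal Z\subset\mathbb R^m$ of dimension $r$. Among $n/2$ or more independent standard Gaussian vectors in $\mathbb R^m$, there is w.h.p. a set $T$ of $m-d$ vectors such that $\|P_Tz\|_2\le\rho\|z\|_2$ for all $z\in\mathcal Z$.*

### B. Proof of Theorem 8

Put $\gamma=\alpha/2$, $d=m-q$, and $C=2000/\gamma$. Take $h=k$ for part 1 and $h=1$ for part 2. In both cases $k^2/h\le dn^{-\gamma}$. Set

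$$r=\lceil28q/(\gamma d)\rceil,\qquad K=\lfloor d/\log n\rfloor.$$

Then

$$kr\le\frac{28qk}{\gamma d}+k\le10^{-5}\gamma d. \tag{6}$$

*1) Long Columns:* For $|T|=q$, call $i\notin T$ *long* if $\|P_Ta_i\|_2>\sqrt d\log n$. Given the columns in $T$, these events are independent, and each has probability at most $n^{-d}$ by the chi-square tail bound. So some $T$ has $r$ long indices with probability at most $n^{q+r-dr}=o(1)$. We exclude this event and the event $\|A\|>3\sqrt n$.

*2) A Discrete Witness:* Suppose some $T$ has no $(T,h)$-admissible vector. By (6) and $d<n-q$, Lemma 11 applies. Let $H$ consist of $H_0$ and the long indices, and let $R=(T\cup H)^c$. Then $|H|\le194kr$.

For each column $v^j$ of $V$, apply Proposition 3 to the vectors $P_Ta_i$, $i\in R$. It gives a vector $b^j$ supported in $R$ with

$$\|P_TA(v^j_R-b^j)\|_2\le\frac{12k\sqrt d\log n}{h\sqrt K}. \tag{7}$$

Each $b^j$ belongs to a deterministic set of at most $(2n+1)^K$ vectors.

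Let $P$ project onto the orthogonal complement of the columns in $T$ and the vectors $Ab^1,\dots,Ab^r$. Since $Av^j=0$, we have $PAv^j_H=-PP_TA(v^j_R-b^j)$. So (7) also bounds $\|PAv^j_H\|_2$.

The matrix $Q=V_H(V_H^\top V_H)^{-1/2}$ has orthonormal columns. Writing $A_H$ for the columns of $A$ in $H$, Lemma 11 gives

$$\|PA_HQ\|_F\le\frac{24k\sqrt{dr}\log n}{\sqrt{hK}}\le34\sqrt{dr}\,n^{-\gamma/2}\log^{3/2}n.$$

Round the entries of $Q$ to multiples of $n^{-3}$. The result $Q'$ has $\|Q-Q'\|_F\le n^{-2}$, and hence

$$Q'^\top Q'\succeq I/4,\qquad\|PA_HQ'\|_F\le\sqrt{dr}\,n^{-\gamma/3}. \tag{8}$$

*3) Union Bound:* Fix a tuple $(T,H,b^1,\dots,b^r,Q')$ of this form. The projector $P$ depends only on columns outside $H$, and its rank is at least $d-r\ge d/2$. Given those columns, $PA_HQ'$ is Gaussian in a space of dimension $\ell\ge dr/2$. Its covariance is at least $I/4$, so its density is at most 1.

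A unit ball in dimension $\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}$. Thus the probability of (8) is at most

$$(6n^{-\gamma/3})^{dr/2}\le n^{-\gamma dr/7}.$$

The numbers of choices are at most:

- $n^q$ for $T$;
- $(n+1)^{194kr}(2n^3+1)^{194kr^2}\le n^{1164kr^2}$ for $(H,Q')$;
- $(2n+1)^{Kr}\le e^{2dr}$ for the vectors $b^j$.

By the definition of $r$ and (6), each is at most $n^{\gamma dr/28}$. A witness therefore exists with probability at most $n^{-\gamma dr/28}=o(1)$. ∎

### C. Proof of Theorem 9

An objective that fails to serve $w$ still fails after rows of $A$ are deleted. So we may take $m=\lfloor q+c\sqrt{qk}\rfloor$. Put $d=m-(q-k)$. Then $k\le d\le2c\sqrt{qk}$ and $d\to\infty$. Let

$$r=1+\lceil2d/(k-1)\rceil\le6d/k.$$

Fix disjoint sets $\Delta_1,\dots,\Delta_r$ of size $k$. Their union $D$ has at most $6d\le n/2$ elements.

*1) The Prior:* Let $z_j=A\mathbf 1_{\Delta_j}$. Since $dr\le24c^2q$, condition (5) holds with $\rho=n^{-3}$ when $c$ is small. Condition on the $z_j$, and apply Lemma 12 to their span and the columns outside $D$. Since $\|z_j\|_2\le3n$ w.h.p., we obtain $T\subseteq D^c$ with

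$$|T|=q-k,\qquad\|P_Tz_j\|_2\le3n^{-2}\ \text{ for all } j.$$

We take the lexicographically first set supplied by the lemma, so $T$ depends only on the $z_j$ and the columns outside $D$. Let $w=\mathbf 1_T$.

*2) The Null Vectors:* Let $\mathcal U_j$ be the space of vectors supported in $D\setminus\Delta_j$ that sum to zero on every block. Its dimension is $(r-1)(k-1)\ge2d$.

The space $\mathcal U_j$ is orthogonal to all the $\mathbf 1_{\Delta_l}$ and to all coordinates outside $D$. Hence $A|_{\mathcal U_j}$ is independent of $P_T$. In orthonormal bases, $P_TA|_{\mathcal U_j}$ is a standard Gaussian matrix with $d$ rows and at least $2d$ columns. By Proposition 2 and a union bound over $j$, w.h.p. all these matrices have their $d$ singular values at least 1.

So there is $u^j\in\mathcal U_j$ with $P_TAu^j=-P_Tz_j$ and $\|u^j\|_\infty\le3n^{-2}\le1/r$. Adding a suitable vector supported in $T$ to $\mathbf 1_{\Delta_j}+u^j$ gives a null vector $v^j$. Choose $\varepsilon>0$ with $\varepsilon\|v^j_T\|_\infty<1/2$ for all $j$.

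*3) The Most Expensive Block:* Now let $f$ be any separable convex objective. Choose $j$ to maximize $\Omega_j=\sum_{i\in\Delta_j}\phi_i(\varepsilon)$. Convexity gives $\phi_i(\varepsilon u_i^j)\le\phi_i(\varepsilon)/r$, and so

$$\sum_{i\notin T\cup\Delta_j}\phi_i(\varepsilon v_i^j)\le\frac1r\sum_{l\ne j}\Omega_l\le\Omega_j.$$

Lemma 7, with $v=\varepsilon v^j$, $\Delta=\Delta_j$, and $\lambda=0$, shows that $f$ does not serve $w$. ∎

### D. Proof of Theorem 10

*1) Part 1:* Put $d=m-q$, $K=81k$, and $r=\lfloor d/(2K)\rfloor$. Call a $K$-set $S\subseteq F^c$ *irregular for $F$* if $P_FA_S/\sqrt{m-|F|}$ has a singular value outside $[1/2,3/2]$. Suppose $|F|\le q+d/2$ and $C$ is large. Given the columns in $F$, Proposition 2 bounds the probability of this event by $2e^{-d/64}$.

A *chain* consists of a $q$-set $T$ and sets $S_1,S_2,\dots$, with each $S_j$ irregular for $T\cup S_1\cup\dots\cup S_{j-1}$. Exposing the columns in this order, a chain of length $r$ exists with probability at most

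$$\binom nq\Big[2\binom nKe^{-d/64}\Big]^r\le e^{qL-dr/128}\le e^{-qL},$$

when $C$ is large. Otherwise, a maximal chain from any $T$ ends at a set $F\supseteq T$ with $|F|\le q+d/2$ and no irregular set.

Let $v$ be a null vector. Split $F^c$ into blocks $B_0,B_1,\dots$ of size $K$, the last possibly shorter, in decreasing order of $|v_i|$. Since $P_FAv=0$,

$$\|v_{B_0}\|_2\le3\sum_{j\ge1}\|v_{B_j}\|_2\le3\|v_{F^c}\|_1/\sqrt K.$$

Thus $\|v_\Delta\|_1\le\frac13\|v_{F^c}\|_1$ whenever $\Delta\subseteq F^c$ and $|\Delta|\le k$. So $\mathbf 1_{F^c}$ is $(T,k)$-admissible, and Lemma 6 applies.

*2) A Construction for Parts 2 and 3:* As before, take the largest permitted $m$ and put $d=m-(q-k)$. Fix disjoint sets $D=\{1,\dots,d+1\}$ and $E$, with $|E|=2d$. Fix $b\ne0$ supported in $D$, with $\|b\|_\infty\le1$.

Suppose $\rho\le1/n$ satisfies (5) with $r=1$. Apply Lemma 12 to the span of $Ab$ and the columns outside $D\cup E$. It gives $T$ of size $q-k$ with $\|P_TAb\|_2\le3n\rho$ w.h.p. The matrix $A_E$ is independent of $P_T$, so w.h.p. the $d$ nonzero singular values of $P_TA_E$ are at least 1. Hence there is a null vector $v$, supported in $T\cup D\cup E$, with

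$$v_D=b,\qquad\|v_E\|_1\le3n^2\rho. \tag{9}$$

We take $w=\mathbf 1_T$.

*3) Part 2:* Choose $b_i=3^{-i/k}$ and $\rho=n^{-3}3^{-(d+1)/k}$. Since $d\le2c\sqrt{qk\log n}=o(q)$, we have $d\log(1/\rho)\le(9c^2+o(1))q\log n$. So (5) holds for small $c$.

Let $f(x)=\|x_{F^c}\|_1$. If $|T\cup F|>m$, a nonzero null vector is supported in $T\cup F$. Lemma 7 then applies to a small multiple of it, with $\Delta=\emptyset$.

Otherwise $|F\setminus T|\le d$, so $D\setminus F$ is nonempty. Let $\Delta$ consist of its first $k$ elements, or all of them if there are fewer. Moving $k$ places along $D\setminus F$ divides $b_i$ by at least 3. Thus the other elements of $D\setminus F$ carry mass at most $\frac12\|b_\Delta\|_1$. By (9), also

$$\|v_E\|_1\le\tfrac12\,3^{-(d+1)/k}\le\tfrac12\|b_\Delta\|_1.$$

Lemma 7 applies to a small multiple of $v$, with $\lambda=0$.

*4) Part 3:* Choose $b=e_1$ and $\rho=n^{-3}$. Since $d\le2cq$, condition (5) holds for small $c$, and (9) gives $\|v_E\|_1\le|v_1|$. Rescale $v$ so that $\|v_T\|_\infty<1/2$.

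For $f(x)=\|x\|_1+\beta\|x-w'\|_1$, we have $\phi_i(a)\le2(1+\beta)|a|$ for all $i$. Once $\lambda|v_1|\ge|w_1'|$,

$$\phi_1((\lambda+1)v_1)-\phi_1(\lambda v_1)=2(1+\beta)|v_1|.$$

Lemma 7 applies with $\Delta=\{1\}$. ∎

## VI. Conclusion

In the regime (2), one Gaussian matrix can serve all priors with $q+\Theta(\sqrt{qk})$ measurements, and no separable convex objective improves the order of the second term. Modifying the prior in $\ell_1$-$\ell_1$ minimization, or the support estimate in Modified-CS, does not reach this order.

Our results concern exact data, and we make no claim about noise. We have not determined the sharp constants, nor whether weights attaining the optimal order can be computed efficiently when $k$ exceeds about $q^{1/3}$.

## Appendix A: Proof of Lemma 11

Put $\theta=h/(3k)$ and $N=192kr$.

*1) Duality:* Each constraint in (3) is linear in $\omega$. By hypothesis, every point of the probability simplex on $T^c$ strictly violates one of them. By compactness, finitely many constraints $(v^l,\Delta_l)$, with $\Delta_l\subseteq T^c$, suffice. The minimax theorem gives a convex combination of these that is strictly violated at every vertex. Absorbing its coefficients into the $v^l$, we get

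$$\sum_{l:\,i\in\Delta_l}|v_i^l|>\theta\mu_i\quad\text{for all } i\in T^c,\qquad\text{where }\mu_i:=\sum_l|v_i^l|. \tag{10}$$

In particular, every $\mu_i$ is positive.

*2) Flattening:* Since $N<|T^c|$, continuity gives $\tau>0$ with $\sum_{i\in T^c}\min(\mu_i/\tau,1)=N$. Set $\kappa_i=\min(1,\tau/\mu_i)$ on $T^c$ and $\kappa_i=0$ on $T$. The set $D=\{i\in T^c:\kappa_i<1\}$ has at most $N$ elements. Using (10) for the last inequality,

$$\sum_l|\kappa_iv_i^l|\le\tau,\qquad\sum_l\|\kappa v^l\|_1=N\tau,\qquad S:=\sum_l\|(\kappa v^l)_{\Delta_l}\|_1\ge\theta N\tau.$$

Draw $l$ with probability $\|(\kappa v^l)_{\Delta_l}\|_1/S$. Put $\Delta=\Delta_l$, $v=v^l/\|(\kappa v^l)_{\Delta_l}\|_1$, and $u=\kappa v$. Then

$$\|u_\Delta\|_1=1,\qquad\mathbb E|u_i|\le\frac1{\theta N},\qquad\mathbb E\|u\|_1\le\frac1\theta.$$

*3) Sampling:* Take $2r$ independent copies $(v^{(j)},u^{(j)},\Delta^{(j)})$. For $j\ne l$, independence gives

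$$\mathbb E\|u^{(j)}_{\Delta^{(l)}}\|_1\le\frac h{\theta N}=\frac1{64r}.$$

By Markov's inequality, each $j$ satisfies

$$\|u^{(j)}\|_1\le\frac4\theta,\qquad\sum_{l\ne j}\Big(\|u^{(j)}_{\Delta^{(l)}}\|_1+\|u^{(l)}_{\Delta^{(j)}}\|_1\Big)\le\frac14 \tag{11}$$

with probability at least $1/2$. Some outcome therefore has $r$ such indices. Keep these, let $V$ and $U$ have columns $v^{(j)}$ and $u^{(j)}$, and put $H_0=D\cup\bigcup_j\Delta^{(j)}$.

Then $|H_0|\le193kr$. The matrices $V$ and $U$ agree outside $T\cup H_0$, and $4/\theta=12k/h$. This proves the $\ell_1$ bound.

Let $\Sigma$ have as its $j$th column the signs of $u^{(j)}$ on $\Delta^{(j)}\setminus\bigcup_{l\ne j}\Delta^{(l)}$, and zeros elsewhere. Its columns have disjoint supports in $H_0$, so $\|\Sigma\|\le\sqrt h$. By (11), the diagonal entries of $\Sigma^\top U$ are at least $3/4$. Its off-diagonal part has absolute row and column sums at most $1/4$, hence operator norm at most $1/4$. Since $\kappa_i\le1$,

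$$\tfrac12\|z\|_2\le\|\Sigma^\top Uz\|_2\le\sqrt h\,\|U_{H_0}z\|_2\le\sqrt h\,\|V_{H_0}z\|_2.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 12

Fix an even integer $p\ge4/\alpha$, and let $c_0=\min\{1/(8p),\alpha/40\}$. By (5), $dr\le c_0m$. Put $t=m-d\ge m/2$, and let the columns of $Z$ be an orthonormal basis of $\mathcal Z$.

Let $\mathcal E$ be the set of linearly independent tuples $(a_1,\dots,a_t)$ with $\|P_{\{1,\dots,t\}}Z\|_F<\rho$. It is open and invariant under permutations. For independent Gaussian $a_i$, define

$$g_j=\mathbb P(\mathcal E\mid a_1,\dots,a_j)/\mathbb P(\mathcal E).$$

*1) Conditional Probabilities:* We claim that

$$(\mathbb Eg_j^p)^{1/p}\le n^{\alpha j/4}\quad\text{for }1\le j\le t. \tag{12}$$

Let $v_\rho$ be the volume of a ball of radius $\rho$ in $\mathbb R^{dr}$. On that ball, $\det(I-X^\top X)\ge1-\rho^2$. Also $c_m\ge\pi^{-dr/2}$ and $v_\rho\ge(2\rho/\sqrt{dr})^{dr}$. Proposition 4 and (5) give

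$$\mathbb P(\mathcal E)\ge\tfrac12c_mv_\rho\ge\tfrac12\rho^{2dr}\ge\tfrac12n^{-2c_0m}. \tag{13}$$

If $j>t/2$, then $j>m/4$. So $g_j\le2n^{8c_0j}$, and (12) follows.

Suppose $j\le t/2$. Put $W_j=\operatorname{span}(a_1,\dots,a_j)^\perp$ and $S_j=Z^\top P_{\{1,\dots,j\}}Z$. Given $a_1,\dots,a_j$, the space $W_t$ is a uniform $d$-dimensional subspace of $W_j$. Thus $\|P_{\{1,\dots,t\}}Z\|_F$ is distributed as $\|XS_j^{1/2}\|_F$, with $X$ as in Proposition 4 for $\nu=m-j$. A change of variables gives

$$\mathbb P(\mathcal E\mid a_1,\dots,a_j)\le c_{m-j}\,v_\rho\,(\det S_j)^{-d/2}.$$

Since $c_{m-j}\le c_m$, (13) yields $g_j\le2(\det S_j)^{-d/2}$.

The space $W_i$ is obtained from $W_{i-1}$ by removing a uniform unit direction $\xi$. Hence

$$\frac{\det S_i}{\det S_{i-1}}=1-\xi^\top ZS_{i-1}^{-1}Z^\top\xi.$$

The subtracted term is the squared length of the projection of $\xi$ onto an $r$-dimensional subspace of $W_{i-1}$. Given the past, the ratio is therefore $\mathrm{Beta}((\nu-r)/2,r/2)$, with $\nu=m-i+1\ge m/2$. Its moment of order $-pd/2$ is

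$$\prod_{l=1}^{pd/2}\Big(1+\frac r{\nu-r-2l}\Big)\le e^{2pdr/m}\le e^p,$$

because $\nu-r-pd\ge m/4$. Since $S_0=I$, we get $(\mathbb Eg_j^p)^{1/p}\le2e^j$. This proves (12).

*2) Discretization:* Partition $\mathbb R^m$ into a set $\mathcal X$ of cells of equal Gaussian measure, by applying the Gaussian quantile function coordinatewise to dyadic cubes in $(0,1)^m$. Let $\mathcal H$ consist of the sets of $t$ distinct cells whose product lies in $\mathcal E$.

Since $\mathcal E$ is open, for all sufficiently fine partitions the cells of $a_1,\dots,a_t$ form a member of $\mathcal H$ with probability at least $\mathbb P(\mathcal E)/2$. Put $N_0=n^{1-\alpha/4}$ and $\eta=N_0/|\mathcal X|$.

Suppose $\mathcal G$ covers $\mathcal H$ and $\sum_{G\in\mathcal G}\eta^{|G|}\le1/2$. Then $\emptyset\notin\mathcal G$, and $\mathcal G$ has at most $\eta^{-j}$ members of size $j$. The cells of $a_1,\dots,a_j$ form such a member with probability at most $j!/N_0^j$. A union bound over subsets of $\{1,\dots,t\}$, Hölder's inequality, and (12) give

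$$\frac12\le\sum_{j=1}^t\binom tjn^{\alpha j/4}\Big(\frac{j!}{N_0^j}\Big)^{1-1/p}\le\sum_{j\ge1}(2n^{-\alpha/4})^j.$$

Here we used $\binom tjj!\le t^j$, $t\le2n^{1-\alpha}$, and $N_0^{1-1/p}\ge n^{1-\alpha/2}$. The right side tends to 0, so no such cover exists.

*3) Conclusion:* Proposition 5 now applies. Let $N_1=\lceil4K_0N_0\log t\rceil$. By Markov's inequality, the random set in that proposition has more than $N_1$ elements with probability at most $1/4$. By monotonicity, a uniform set of $N_1$ cells contains a member of $\mathcal H$ with probability at least $1/4$.

For a fine enough partition, $N_1$ independent Gaussian vectors occupy distinct cells with probability arbitrarily close to 1. They therefore contain a tuple in $\mathcal E$ with probability at least $1/5$. The available vectors split into at least $\lfloor n/(2N_1)\rfloor\to\infty$ independent groups of size $N_1$, so w.h.p. one group succeeds. ∎
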